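# Detection Thresholds for Line Segments and Other Geometric Objects: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—Arias-Castro, Donoho, and Huo showed that a line segment hidden in an $n$-by-$n$ image of Gaussian white noise becomes detectable at amplitude $2\sqrt{\log n}$, and extended this to abstract classes of objects. We give a short, self-contained proof resting on two observations.

i) A segment joining pixel corners spends a fraction $2h$ of its length within vertical distance $h\le 1/2$ of the horizontal grid lines, unless it is itself horizontal. This replaces the approximation theory of beamlet chains.

ii) The impossibility of detection below the threshold follows from one application of Jensen's inequality.

We also prove the companion results on computation, including the $O(n^2\log n)$ bound for segments. The only algorithm quoted is the chirp $z$-transform.

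*Index Terms*—Detecting line segments, generalized likelihood ratio test, Hellinger affinity, multiscale methods, Radon transform.

## I. INTRODUCTION

Consider a noisy image across which a faint straight track may have been drawn, with nothing known about its two ends. How strong must the track be before it can be detected, and how much computation does detection require? Arias-Castro, Donoho, and Huo [1] answered both questions, for segments (their Theorems 1.2 and 1.3) and for abstract classes of objects (their Theorems 4.1 and 4.2). This paper gives a simpler route to the threshold. All four theorems are proved here, under their original numbers.

### A. The Results for Line Segments

Divide $[0,n)^2$ into pixels $p=[p_1,p_1+1)\times[p_2,p_2+1)$. Let $\mathbb S_n$ be the set of segments that join two pixel corners and have positive length in $[0,n)^2$. For $S\in\mathbb S_n$, let $\xi_S$ be the array of unit $\ell^2$ norm with entries proportional to the lengths $|S\cap p|$. We observe
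$$X=A\xi_S+Z,$$
where $Z$ has independent $\mathcal N(0,1)$ entries, and test $H_0:A=0$ against $A>0$, with $S$ unknown. Put
$$X[S]=\langle \xi_S,X\rangle,\qquad X_n^*=\max_S X[S].$$
The generalized likelihood ratio test (GLRT) of level $\alpha$ rejects when $X_n^*$ exceeds $t^*_{n,\alpha}$, its $1-\alpha$ quantile under $H_0$.

*Definition 1.1:* A sequence of tests is **asymptotically powerful** if the sum of its two error probabilities tends to $0$, uniformly in $S$. All tests are **asymptotically powerless** if $S$ can be drawn at random so that this sum tends to $1$ for every sequence of tests.

**Theorem 1.2:** Under $H_0$,
$$X_n^*=2\sqrt{\log n}\,(1+o_p(1)).$$
Hence $t^*_{n,\alpha}\sim2\sqrt{\log n}$ for fixed $\alpha\in(0,1)$, and also for levels $\alpha_n\to0$ slowly enough. Let $0\le A_n=2(1+\eta)\sqrt{\log n}\,(1+o(1))$. If $\eta>0$, the GLRT at any such levels $\alpha_n$ is asymptotically powerful. If $\eta<0$, all tests are asymptotically powerless.

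**Theorem 1.3:** For each $\eta>0$, some test computable in $C(\eta)\,n^2\log n$ flops is asymptotically powerful whenever $A_n\ge2(1+\eta)\sqrt{\log n}$.

### B. The Occupation-Time Viewpoint

The difficulty in Theorem 1.2 is to approximate about $n^4$ arrays $\xi_S$ by about $n^2$ arrays. Comparing arrays pixel by pixel is awkward, because a tiny vertical shift of a nearly horizontal segment can empty one pixel and fill another.

We instead treat the abscissa as time, so that the array records how long a moving point stays in each pixel. Two points moving at nearly the same height occupy different pixels only while they are near a grid line. The total time spent there is known exactly, and it does not depend on the slope.

### C. Related Work

*1) The Original Proof:* In [1], a segment is approximated by extending a dyadic base in stages and then replacing the result by a chain of beamlets. Hausdorff distance is converted to correlation by a case analysis on the slope. This occupies Lemmas 6.1–6.5 and Appendices V–VIII there. The lower bound is quoted from the literature on the "needle in a haystack" problem [2], [3]. From [1] we keep the strategy of a multiscale net with a small remainder, the reduction to orthogonal alternatives, and the idea of pursuing a capped number of promising candidates.

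*2) Scan Statistics:* Arias-Castro, Candès, and Durand [4] treat broad classes of clusters by scanning over nets. Kabluchko [5] and Sharpnack and Arias-Castro [6] obtain much finer asymptotics for axis-aligned rectangles. Ofir *et al.* [7] derive thresholds for edges by treating filter responses as independent. We know of no later proof of Theorem 1.2 itself.

*3) Borrowed Ideas:* Rounding endpoints to a grid proportional to the length is used for rectangles in [6], [8]. The resolutions appropriate to lines go back to Brandt and Dym [9]. Lemma 2.1 is a computation of the Buffon needle type. Size-biasing followed by conditioning, as in Lemma 2.3, is familiar from branching processes [10] and soft covering [11]. Section III draws on Fourier evaluation of line sums [12], band-limited Hough transforms [13], and coarse-to-fine testing [14].

### D. Contributions

- *Geometry.* One inequality and one rounding step replace the five lemmas and four appendices mentioned above. A displacement of $h$ pixels costs $O(h)$ in correlation, where Lemma 6.1 of [1] gives $O(\sqrt h)$.
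- *Probability.* The lower bound is proved in a few lines, without truncation or second moments. It also yields the lower bound on $X_n^*$, so no extreme-value theory is needed.
- *Computation.* For Theorem 1.3, [1] invokes a recursive transform whose accuracy, uniformly in $n$, is stated without proof. This needs care. The standard dyadic recursion drifts by about $(\log_2 n)/6$ pixels [15], and a recent version with bounded error costs $O(n^2\log^3n)$ [16]. Section III is longer than the corresponding passage of [1] because it supplies a complete argument.

Section II contains the whole proof of the threshold theorems and is independent of Section III.

## II. THE DETECTION THRESHOLD

### A. Arrays as Occupation Times

For an interval $J\subset[0,n)$ and a measurable real function $g$ on $J$, define
$$U[J,g](p)=\big|\{x\in J:\ \lfloor x\rfloor=p_1,\ \lfloor g(x)\rfloor\equiv p_2 \bmod n\}\big|.$$
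The entries lie in $[0,1]$ and sum to $|J|$.

By transposing the image, it suffices to treat segments $S$ with slope in $[-1,1]$. Such a segment is the graph of an affine function $f$ over an interval $I$ with integer endpoints and length $L\geq 1$. If $S$ is horizontal, we add $1/2$ to $f$, which does not change its array. Put $u=U[I,f]$. Arc length along $S$ is a constant multiple of $dx$, so $\xi_S=u/\|u\|$. Each of the $L$ columns over $I$ divides a unit mass between at most two pixels, so
$$L/2\le\|u\|^2\le L. \tag{2.1}$$

**Lemma 2.1:** If $J\supset I$ and $|g-f|\le h$ on $I$, then
$$\|U[J,g]-u\|_1\le|J\setminus I|+4hL.$$

*Proof:* The left side is at most $|J\setminus I|+2|B|$, where $B=\{x\in I:\lfloor g(x)\rfloor\ne\lfloor f(x)\rfloor\}$. We need $|B|\le2hL$, and may assume $h<1/2$. On $B$, the value $f(x)$ is within $h$ of an integer. If $f$ is a constant half-integer, this never happens. Otherwise $f$ moves at constant speed from one integer to another, so it happens on a fraction $2h$ of $I$. ∎

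### B. Rounding the Endpoints

Call the numbers $n,n/2,n/4,\dots$ *scales*, and let $k\ge2$ be a power of $2$. A *template* of scale $\lambda>1/2$ is a pair $(J,g)$ such that:

- $J\subset[0,n)$ is an interval with endpoints in $(\lambda/k)\mathbb Z$ and $\lambda\le|J|\le3\lambda$;
- $g$ is affine, $|g'|\le2$, and its values at the endpoints of $J$ lie in $k^{-1}\mathbb Z\cap[-n,2n]$.

Its normalized array is $\nu=U[J,g]/\|U[J,g]\|$.

**Lemma 2.2:** There are $O(k^4n^2\log n)$ templates. Each segment $S$ as above has a template with
$$I\subset J,\qquad|J\setminus I|\le2L/k,\qquad|g-f|\le1/k\ \text{ on } I, \tag{2.2}$$
and for this template $\|\nu-\xi_S\|^2\le48/k$.

*Proof:* At scale $\lambda$ there are $O(kn/\lambda)$ choices for the left end of $J$, then $O(k)$ for its right end, $O(kn)$ for the left height, and $O(k\lambda)$ for the right height. The product is $O(k^4n^2)$, and there are $O(\log n)$ scales.

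Given $S$, take the scale with $\lambda\le L<2\lambda$. Round the ends of $I$ outward to multiples of $\lambda/k$ to get $J$. Extend $f$ affinely to $J$, and round its two end values down to multiples of $1/k$ to get $g$. The slope changes by at most $1/k$. The result is a template obeying (2.2).

Write $U=U[J,g]$. The entries of $U-u$ lie in $[-1,1]$, so Lemma 2.1 and (2.1) give
$$\|U-u\|^2\le\|U-u\|_1\le 6L/k\le(12/k)\|u\|^2.$$
Finally, $\|\nu-\xi_S\|\le2\|U-u\|/\|u\|$ by the triangle inequality. ∎

### C. Orthogonal Alternatives

**Lemma 2.3:** Let $\xi_1,\dots,\xi_m$ be orthonormal and put $\tau=\sqrt{2\log m}$. Let the signal be $A\xi_i$, with $i$ uniformly distributed. If $A\ge0$ and $\tau-A\to\infty$, all tests are asymptotically powerless.

*Proof:* Expectations are taken under $H_0$. The likelihood ratio is $\Lambda=m^{-1}\sum_iY_i$, where the variables $Y_i=\exp(A\langle\xi_i,X\rangle-A^2/2)$ are independent and identically distributed with mean $1$. Thus $E(\Lambda\mid Y_1)\le1+Y_1/m$. By symmetry, and then Jensen's inequality given $Y_1$,
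$$E\sqrt\Lambda=E\big[Y_1\Lambda^{-1/2}\big]\ge E\big[Y_1(1+Y_1/m)^{-1/2}\big]=E\Big[\big(1+\exp\{A\zeta-\tfrac12(\tau^2-A^2)\}\big)^{-1/2}\Big],$$
with $\zeta\sim\mathcal N(0,1)$. The last step holds because weighting by $Y_1$ shifts the mean of $\langle\xi_1,X\rangle$ to $A$.

The exponent is at most $\tau(|\zeta|-(\tau-A)/2)$, which tends to $-\infty$. By bounded convergence, the right side tends to $1$. By Cauchy–Schwarz,
$$E|\Lambda-1|\le\|\sqrt\Lambda+1\|_2\,\|\sqrt\Lambda-1\|_2\le2\big(2-2E\sqrt\Lambda\big)^{1/2}\to0.$$
The two error probabilities of any test sum to within $E|\Lambda-1|$ of $1$. ∎

### D. From Nets to Thresholds

We use the Gaussian tail bound
$$P(\mathcal N(0,\sigma^2)>t)\le\exp(-t^2/2),\qquad \sigma\le1,\ t\ge0. \tag{2.3}$$

**Proposition 2.4:** Let $e>0$ and $\tau_n=\sqrt{2\log(n^e)}$. For each $n$, let $(\xi_S)$ be a family of unit vectors such that:

1. it has $O(n^a)$ members, for some fixed $a$;
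2. for each $\epsilon>0$, it lies within distance $\epsilon$ of a set of at most $n^{e+o(1)}$ unit vectors;
3. it has at least $n^{e-o(1)}$ orthonormal members.

Then, for each fixed $\gamma>0$:

a) if $0\le A_n\le(1-\gamma)\tau_n$, all tests are asymptotically powerless;

b) under $H_0$, $X_n^*/\tau_n\to1$ in probability;

c) if $A_n\ge(1+\gamma)\tau_n$, the GLRT with $\alpha_n\to0$ and $t^*_{n,\alpha_n}\sim\tau_n$ is asymptotically powerful.

*Proof:* Part a) follows from Lemma 2.3.

Under the alternative, $X_n^*\ge X[S]\sim\mathcal N(A_n,1)$. So the test that rejects when $X_n^*>t_n$ has vanishing Type II error whenever $A_n-t_n\to\infty$. This proves c). Apply the same remark with $A_n=(1-\gamma)\tau_n$ and $t_n=(1-2\gamma)\tau_n$, for small $\gamma$. By a), the Type I error must then tend to $1$, which is the lower bound in b).

For the upper bound, write $X[S]=\langle\nu_S,X\rangle+\langle\xi_S-\nu_S,X\rangle$, where $\nu_S$ is a net point within $\epsilon$ of $\xi_S$. Apply (2.3), with a union bound over the net for the first term and over $S$ for the second. With null probability tending to $1$,
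$$X_n^*\le\sqrt{2(e+\epsilon)\log n}+\epsilon\sqrt{2(a+1)\log n}.$$
Since $\epsilon$ is arbitrary, b) follows. ∎

### E. Proof of Theorem 1.2

We check the hypotheses of Proposition 2.4 with $e=2$. There are $O(n^4)$ segments. Lemma 2.2, applied to the image and its transpose with $k\ge48/\epsilon^2$, supplies the nets. One diagonal from each pixel gives $n^2$ orthonormal arrays. The statements about quantiles follow from b). ∎

## III. DETECTING SEGMENTS IN $O(n^2\log n)$ FLOPS

Fix $\eta>0$ and a power of two $k\ge32$ with $(1+\eta)(1-30/k)\ge1+\eta/2$. Implied constants may now depend on $\eta$. Arithmetic is exact, and integer parts and elementary functions have unit cost. The result is asymptotic, and the constants are not meant to be practical.

We sieve the templates using successively sharper copies of the image. Blurring to width $w$ divides the signal energy by about $w$, but it divides the cost of a table of line sums by about $w^2$.

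### A. Blurred Templates

For a scale $w=n/M$, put $\omega(y)=\exp(2\pi iy/n)$ and take the Fejér kernel
$$K(y)=\frac1n\sum_{|q|<M}\Big(1-\frac{|q|}M\Big)\omega(qy)=\frac1{nM}\,\frac{\sin^2(\pi y/w)}{\sin^2(\pi y/n)}.$$
It has integral $1$ over $[-n/2,n/2]$, and on that interval
$$0\le K(y)\le\min\Big(\frac1w,\frac w{4y^2}\Big),\qquad K(y)\ge\frac4{\pi^2w}\ \text{ if }|y|\le \frac w2. \tag{3.1}$$
The next lemma is proved in the Appendix.

**Lemma 3.1:** Let $w>1/(2k^2)$ be a scale and $m\ge1$ an integer. Each template $(J,g)$ has a step function $\tilde g$, independent of the data and with $|\tilde g-g|\le w/4$, such that for
$$v=\int_{-n/2}^{n/2}K(y)\,U[J,\tilde g+y]\,dy$$
the value $\langle v,X\rangle$ can be computed from tables in $O(2^m)$ flops. The tables serve all templates. Apart from one $O(n^2\log n)$ computation shared by all $w$ and $m$, they cost
$$O\Big(n^2\log n\cdot\Big(\frac1w+\frac{\log n}{mw^2}\Big)\Big)\ \text{flops}. \tag{3.2}$$

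A change of variable gives
$$v(p)=\iint_p1_J(x)\,K(y-\tilde g(x))\,dx\,dy. \tag{3.3}$$
These entries are nonnegative, sum to $|J|$, and are at most $\min(1,1/w)$. Therefore
$$T_w=\langle v,X\rangle\big/\sqrt{|J|\min(1,1/w)}$$
is Gaussian with variance at most $1$.

**Lemma 3.2:** Let the signal be $A\xi_S$, with $A\ge2(1+\eta)\sqrt{\log n}$. The template of $S$ from Lemma 2.2 satisfies:

a) $ET_w\ge\frac12\sqrt{(\log n)/w}$ if $w\ge12$;

b) $ET_w\ge(1+\eta/2)\sqrt{2\log n}$ if $w\le1/k^2$;

c) $E\langle\nu,X\rangle\ge2(1+\eta/2)\sqrt{\log n}$.

*Proof:* a) If $u(p)>0$, each $(x,y)\in p$ has $|y-f(x)|\le2$, so $|y-\tilde g(x)|\le3+w/4\le w/2$. By (3.1) and (3.3), $\langle v,u\rangle\ge4L/(\pi^2w)$. Since $\|u\|^2\le L$ and $|J|\le2L$, we get $ET_w\ge4A/(\pi^2\sqrt{2w})\ge A/(4\sqrt w)$.

b) For $|y|\le1/k$ we have $|\tilde g+y-f|\le3/k$ on $I$. As $0\le u\le 1$, Lemma 2.1 and (2.1) give
$$\langle U[J,\tilde g+y],u\rangle\ge\|u\|^2-14L/k\ge(1-28/k)\|u\|^2.$$
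By (3.1), these $y$ carry mass at least $1-1/k$ under $K$, and the other $y$ contribute nonnegatively. Hence $\langle v,u\rangle\ge(1-29/k)\|u\|^2$. Using $\|u\|^2\ge L/2$ and $|J|\le(1+2/k)L$, we get $ET_w\ge(1-30/k)A/\sqrt2$.

c) By Lemma 2.2, $\langle\nu,\xi_S\rangle\ge1-24/k$. ∎

### B. The Sieve

We may assume $\sqrt{\log n}\ge12$. Let $w_0$ be the scale in $[\sqrt{\log n},2\sqrt{\log n})$. Start with all $O(n^2\log n)$ templates and run the stages of Table I in order. Each stage examines only the survivors of the previous one.

TABLE I

| Stage | Scale $w$ | $m$ | A template survives if |
|---|---|---|---|
| First | $w_0$ | $1$ | $T_w>\frac14\sqrt{(\log n)/w}$ |
| Coarse | $w_0/2,w_0/4,\dots$, while $w\ge12$ | $\lceil(\log_2n)/(128w)\rceil$ | $T_w>\frac14\sqrt{(\log n)/w}$ |
| Fine | the scale in $(1/(2k^2),1/k^2]$ | $\lceil(\log_2n)/1000\rceil$ | $T_w>(1+\eta/4)\sqrt{2\log n}$ |
| Exact | none | none | $\langle\nu,X\rangle>2(1+\eta/4)\sqrt{\log n}$ |

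The exact stage computes $\nu$ and $\langle\nu,X\rangle$ directly, in $O(n)$ flops per template. Reject $H_0$ if some template survives every stage. Also stop and reject if the work spent examining templates after the first stage exceeds $n^2\log n$ flops. Run the same procedure on the transposed image, and accept only if neither run rejects.

### C. Proof of Theorem 1.3

*Cost.* By (3.2), the tables for the first and fine stages cost $O(n^2\log n)$. Those for a coarse stage cost $O(n^2\log n/w)$, and these costs sum geometrically. The first stage spends $O(1)$ flops per template, and the remaining work is capped. The total is $O(n^2\log n)$ on every input.

*Type I error.* By (2.3), under $H_0$ a given template meets the condition at scale $w\ge12$ with probability at most $n^{-1/(32w)}$. It meets the fine condition with probability at most $n^{-1-\eta/2}$. Up to constants, the expected work on it is therefore at most:

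- $n^{-1/(64w)}\,n^{1/(128w)}\le\exp(-\sqrt{\log n}/128)$ at each of the $O(\log\log n)$ coarse stages;
- $n^{-1/768}\,n^{1/1000}$ at the fine stage, since the preceding scale is below $24$;
- $n^{-1-\eta/2}\,n$ at the exact stage.

These sum to $o(1)$. By Markov's inequality, the cap is reached with probability $o(1)$. By (2.3), some template meets the exact condition with probability $O(n^2\log n\cdot n^{-2-\eta})=o(1)$.

*Type II error.* Consider a run in which $S$ has slope in $[-1,1]$. Acceptance requires the template of $S$ to fail one of the conditions. By Lemma 3.2 and (2.3), this has probability at most
$$O(\log\log n)\exp(-\sqrt{\log n}/64)+2n^{-\eta^2/16},$$
which tends to $0$ uniformly in $S$. ∎

## IV. GENERAL CLASSES OF OBJECTS

Now let $\mathcal S_n$ be a class of sets in a $d$-dimensional pixel grid, with unit arrays $\xi_S(p)\propto|S\cap p|$ and the same observation model. The metric of [1] is
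$$\delta(S,S')=(1-\langle\xi_S,\xi_{S'}\rangle)^{1/2}=\|\xi_S-\xi_{S'}\|/\sqrt2.$$
We restate the hypotheses of [1], indexing the nets by their accuracy. Fix $e>0$ and put $\tau_n=\sqrt{2\log(n^e)}$. A sequence of tests is *near-optimal* if, for every $\eta>0$, it is asymptotically powerful when $A_n\ge(1+\eta)\tau_n$.

### A. The Threshold

- [DT-1] $\#\mathcal S_n=O(n^a)$ for some $a$.
- [DT-2] For each $\epsilon>0$, $\mathcal S_n$ has an $\epsilon$-net $\mathcal N_{n,\epsilon}$ under $\delta$ with at most $n^{e+o(1)}$ elements.
- [DT-3] $\mathcal S_n$ has at least $n^{e-o(1)}$ members that are disjoint, meaning that their arrays have disjoint supports.

**Theorem 4.1:** Under [DT-1]–[DT-3], the optimal detection threshold is $\sim\tau_n$. That is, all tests are asymptotically powerless when $A_n\le(1-\eta)\tau_n$ for some $\eta>0$, and the GLRT with $\alpha_n\to0$ slowly enough is near-optimal.

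*Proof:* Unit arrays with disjoint supports are orthonormal, so Proposition 2.4 applies. ∎

### B. The Complexity

For each $\epsilon>0$, suppose the following.

- [FA-1] There are at most $n^{e+o(1)}$ *generators*, and each element of $\mathcal N_{n,\epsilon}$ is within $\delta$-distance $\epsilon$ of a disjoint union of $O_\epsilon(1)$ of them.
- [FA-2] The values $X[G]$, for all generators $G$, can be computed in $n^{e+o(1)}$ flops.
- [FA-3] The generators for a given net element can be listed in $O_\epsilon(1)$ operations.

The statistic of a disjoint union is a linear combination of the statistics of its parts. The weights do not depend on the data and, as in [1], are regarded as given.

**Theorem 4.2:** Under [DT-2], [DT-3], and [FA-1]–[FA-3], there is a near-optimal algorithm that uses $O(n^{e+\eta})$ flops for every $\eta>0$. No near-optimal algorithm uses $O(n^{e-\eta})$ flops for any $\eta>0$.

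*Proof:* For fixed $\epsilon$, the unions in [FA-1] form a $2\epsilon$-net with $N\le n^{e+o(1)}$ elements, and all their statistics can be computed in $n^{e+o(1)}$ flops. Both bounds persist if $\epsilon=\epsilon_n\to0$ slowly enough. Reject when one of these statistics exceeds $\sqrt{2\log(N\log n)}$, a threshold of at most $(1+o(1))\tau_n$. By (2.3), the Type I error is at most $1/\log n$. Under the alternative, one statistic has variance $1$ and mean at least $(1-4\epsilon_n^2)A_n$. So the test is near-optimal.

Conversely, an algorithm using $O(n^{e-\eta})$ flops reads $O(n^{e-\eta})$ pixels, possibly adaptively. Draw $S$ uniformly from the family in [DT-3], and run the algorithm on $Z$ and on $Z+A\xi_S$ with the same internal randomness. The runs agree unless the first reads a pixel in the support of $\xi_S$. The first run is independent of $S$, so this has probability at most $n^{-\eta+o(1)}$. Hence the two error probabilities sum to $1+o(1)$, whatever the amplitude. ∎

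## APPENDIX
## PROOF OF LEMMA 3.1

We use the chirp $z$-transform [17]: if $|z|=1$, and $b$ and $r$ range over $B$ and $R$ consecutive integers, then the $R$ sums $\sum_bc_bz^{br}$ can be computed in $O((B+R)\log(B+R))$ flops.

*One length.* Fix a scale $\ell$ and partition $[0,n)$ into intervals $D$ of length $\ell$. Divide each $D$ into consecutive blocks $D_0,D_1,\dots$ of length $\beta=\min(w,\ell)/16$. A *staircase* on $D$ takes the value $t+s\beta b$ on $D_b$, where
$$t\in\frac w{16}\mathbb Z,\qquad s\in\frac w{16\ell}\mathbb Z,\qquad|s|\le2.$$
Given an affine $g$ with $|g'|\le2$, round its value at the left end of $D$ to get $t$, and round its slope toward zero to get $s$. This staircase $\tilde g$ satisfies $|\tilde g-g|\le w/16+w/16+2\beta\le w/4$ on $D$.

Regard $X$ as a function constant on pixels. By (3.3) and the evenness of $K$, the contribution of $D$ to $\langle v,X\rangle$ is
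$$\sum_{|q|<M}\omega(qt)\sum_bc_{q,b}\,\omega(qs\beta b),\qquad c_{q,b}=\frac{1-|q|/M}{n}\int_{D_b}\int_0^nX(x,y)\,\omega(-qy)\,dy\,dx.$$
We tabulate this for all $D$, all $s$, and all $t$ modulo $n$.

The inner integral equals $\int_0^1\omega(-qy)\,dy$ times the discrete Fourier coefficient of column $\lfloor x\rfloor$ at frequency $q\bmod n$. Compute these coefficients, and their running sums across columns, once, in $O(n^2\log n)$ flops. Each $c_{q,b}$ then costs $O(1)$.

For each $(D,q)$, the sums over $b$ form a chirp $z$-transform with $O(1+\ell/w)$ inputs and outputs. For each $(D,s)$, the sums over $q$ form one with $O(n/w)$ inputs and outputs. The table for length $\ell$ therefore costs
$$O\Big(\frac n\ell\cdot\frac nw\Big(1+\frac\ell w\Big)\log n\Big)=O\Big(n^2\log n\cdot\Big(\frac1{w\ell}+\frac1{w^2}\Big)\Big). \tag{A.1}$$

*Every $m$th length.* Let $\ell_0>1/(2k)$ be the least value of $\lambda/k$ over template scales. Build tables only for the lengths $\ell=2^{mj}\ell_0\le n$, $j\ge0$. There are $O(1+(\log n)/m)$ of them, and their reciprocals sum to $O(1)$. Since $w$ is bounded below, summing (A.1) gives (3.2).

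For a template of scale $\lambda$, use the largest tabulated $\ell\le\lambda/k$. Then $J$ is a union of at most $3k2^m$ intervals $D$ of length $\ell$. Define $\tilde g$ on each of them as above, and add the corresponding table entries. ∎
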